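\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\mc}{\mathcal}
\newcommand{\de}{\mathrm{d}}

\title{Elementary Proofs for the\\ Network Behavioral-Feedback SIR Epidemic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give elementary proofs of the two theorems of Alutto, Cianfanelli, Como and
Fagnani on the network SIR epidemic model with a nonnegative interaction matrix
that is a $\mc C^1$ function of the state. The first theorem says that a
disease-free equilibrium is stable below a spectral threshold and unstable above
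it. We replace the center manifold theorem by a weighted $\ell^1$ distance that
does not increase near the equilibrium, and the linearization theorem by a scalar
inequality. The second theorem says that an aggregate infection curve is unimodal
when the interaction matrix is positive and of rank $1$, with local feedback, and
the force of infection is strictly increasing in the susceptible and infected
fractions and concave in the latter. We prove it by comparing the aggregate with
one of its tangent planes. No second derivative is taken, so the argument works
under the stated $\mc C^1$ regularity.
\end{abstract}

\section{Introduction}

The Susceptible-Infected-Recovered (SIR) model of \citet{KM} has two basic
qualitative features. A threshold decides whether a small number of infected
individuals can start an outbreak, and the infection curve has a single peak. It
is natural to ask whether these features survive when the population is
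heterogeneous and reacts to the epidemic.

Heterogeneity is described by the \emph{network SIR model}, in which an
interaction matrix collects the infection rates between subpopulations. For a
constant irreducible matrix, \citet{Mei} obtained threshold conditions for the
growth and decay of the infection. For a constant positive matrix of rank $1$,
\citet{ACCF24} proved that a linear aggregate of the infected fractions is
unimodal. They also proved stability below the threshold in that case, by using
invariants of motion to show that the limit of a solution depends continuously on
its initial state.

The reaction of the population is described by \emph{behavioral-feedback models},
in which the infection rate depends on the state. For a single population, see
\citet{CS} and \citet{ACF21}.

\citet{ACCF25} combined the two effects in the network behavioral-feedback SIR
(NBF-SIR) model and proved two theorems about it. Their main result, Theorem~1, is
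a stability threshold for interaction matrices of any rank. The equilibria form a
continuum, so the Jacobian matrix is singular, and their proof invokes center
manifold theory \citep[Section~3.2]{GH} as well as the linearization theorem.
Their Theorem~2, the main result on the transient behavior, gives unimodality of
a nonlinear aggregate for a class of rank-$1$ matrices. It is proved by expanding
the second derivative of the aggregate and determining its sign at a stationary
point.

The contribution of this paper is two-fold. First, we prove the stability
theorem, for every nonnegative $\mc C^1$ interaction matrix, directly from the
definition of stability. Each half takes one weight vector and one differential
inequality. The weights come from an eigenvector and from a geometric series, and
no theorem of stability theory is used. Second, we prove the unimodality theorem
under its original hypotheses (positive rank-$1$ local feedback, strict
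monotonicity, concavity) from one linear first-order differential inequality.
This removes the second-order computation. It also removes two properties which
that computation uses and which the hypotheses do not guarantee, see
Remark~\ref{rem:second}.

The tools have a long history. Weighted sums of the infected fractions are
standard Lyapunov functions in epidemiology \citep{SvdD}, as are linear functions
for positive systems in general \citep{Rantzer}, and our instability argument is
of Chetaev's type \citep[Chapter~4]{Khalil}. Bounding the drift along a continuum
of equilibria by the decrease of an auxiliary function is the idea of the
arc-length tests of \citet{BB}. Weights frozen at a chosen time appear in
\citet{Mei}, where they form a dominant left eigenvector. What we add is the
choice of the distance \eqref{eq:V} for this model, and the observation that
freezing the \emph{gradient} of the aggregate gives the closed inequality
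\eqref{eq:key}.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:stab} proves the
stability theorem and Section~\ref{sec:trans} the unimodality theorem.
Section~\ref{sec:concl} concludes. The few facts about solutions that we need are
proved in the appendix.

\subsection{Notation}

We write $\R_+=[0,\infty)$, and $\one$ and $\zero$ for the vectors of ones and of
zeros. For a vector $x$, the symbol $[x]$ stands for the diagonal matrix with
entries $x_i$. Inequalities and absolute values of vectors and matrices are taken
entry by entry. For a nonnegative square matrix $M$, irreducible or not,
$\lambda_{\max}(M)$ is its dominant eigenvalue, that is, its spectral radius.

\section{Model definition}\label{sec:model}

In this section we recall the model of \citet{ACCF25}. There are $n\ge1$
subpopulations, and $x_i$ and $y_i$ are the susceptible and infected fractions of
the $i$-th one. Given a recovery rate $\gamma>0$ and a $\mc C^1$ interaction
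matrix $A:[0,1]^{2n}\to\R_+^{n\times n}$, the NBF-SIR model is
\begin{equation}\label{eq:model}
\dot x=-[x]A(x,y)y\,,\qquad \dot y=[x]A(x,y)y-\gamma y\,,
\end{equation}
on the state space
\[
\mc S=\{(x,y)\in[0,1]^{2n}:\ x+y\le\one\}\,.
\]
Since $\dot x+\dot y=-\gamma y$, the equilibrium points are exactly the states
$(x^*,\zero)$ with $x^*\in[0,1]^n$. Such a point is \emph{stable} if, for each of
its neighborhoods $U$ in $\mc S$, all solutions that start close enough to it stay
in $U$ for all $t\ge0$. Otherwise it is \emph{unstable}.

The following facts are routine.

\begin{prop}\label{prop:basic}
From every initial state in $\mc S$, the model \eqref{eq:model} has a unique
solution. It is $\mc C^1$, is defined for all $t\ge0$, and stays in $\mc S$.
Moreover:
\begin{enumerate}
\item[(i)] each $x_i$ is non-increasing, and it stays positive if $x_i(0)>0$;
\item[(ii)] $y(t)\ge e^{-\gamma t}y(0)$ for all $t\ge0$;
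\item[(iii)] $\gamma\int_0^\infty y(t)\,\de t\le\one$.
\end{enumerate}
\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\section{Stability of the equilibrium points}\label{sec:stab}

In this section we prove Theorem~1 of \citet{ACCF25} and then comment on the
argument.

\begin{thm}\label{thm:stab}
Let $A:[0,1]^{2n}\to\R_+^{n\times n}$ be $\mc C^1$, let $\gamma>0$, and let
$x^*\in[0,1]^n$. The equilibrium point $(x^*,\zero)$ of \eqref{eq:model} is
\begin{enumerate}
\item[(i)] unstable if $\lambda_{\max}([x^*]A(x^*,\zero))>\gamma$;
\item[(ii)] stable if $\lambda_{\max}([x^*]A(x^*,\zero))<\gamma$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $M=[x]A(x,y)$, let $M_*$ be its value at $(x^*,\zero)$, and put
$\lambda=\lambda_{\max}(M_*)$. Fix $c$ strictly between $\lambda$ and $\gamma$.

(i) Here $\gamma<c<\lambda$. Let $w=|\zeta|$, where $\zeta$ is a left eigenvector
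of $M_*$ for an eigenvalue of modulus $\lambda$. The triangle inequality gives
$w^TM_*\ge\lambda w^T$. Hence $w^TM\ge cw^T$ on a neighborhood $U$ of
$(x^*,\zero)$ in $\mc S$: this holds by continuity in the entries where $w_j>0$,
and because $M\ge0$ in the others. In $U$ we therefore have
\[
w^T\dot y\ge(c-\gamma)\,w^Ty\,.
\]
As $y$ is bounded, no solution with $w^Ty(0)>0$ stays in $U$ forever. This applies
to the initial states $((1-\varepsilon)x^*,\varepsilon\one)\in\mc S$,
$0<\varepsilon<1$, which tend to $(x^*,\zero)$ as $\varepsilon\to0$.

(ii) Here $\lambda<c<\gamma$, so the series $w^T=\one^T\sum_{k\ge0}(M_*/c)^k$
converges. It satisfies $w\ge\one$ and $w^TM_*=c(w-\one)^T<cw^T$. Hence
$w^TM\le cw^T$ on a neighborhood $U$ of $(x^*,\zero)$ in $\mc S$. Consider the
weighted $\ell^1$ distance from $(x,y)\in\mc S$ to the equilibrium,
\begin{equation}\label{eq:V}
V=(\gamma-c)\,w^T|x-x^*|+c\,w^Ty\,.
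\end{equation}
Along a solution, $V$ is Lipschitz in time and $|\dot x|=My$. So, at almost every
time at which the solution is in $U$,
\begin{equation}\label{eq:dV}
\dot V\le(\gamma-c)\,w^TMy+c\,(w^TMy-\gamma w^Ty)=\gamma\,(w^TM-cw^T)\,y\le0\,.
\end{equation}
Take any $\varepsilon>0$ so small that $\{V\le\varepsilon\}\subseteq U$. A
solution that starts in the ball $\{V<\varepsilon\}$ never reaches
$V=\varepsilon$, because $V$ would be non-increasing up to the first such time.
Thus $(x^*,\zero)$ is stable.
\end{proof}

\begin{rem}
The proof uses only the continuity of $A$ at $(x^*,\zero)$, once solutions are
known to exist and to stay in $\mc S$. It is also quantitative. For a solution
that starts in the ball of part (ii), we have $w^T\dot y\le-(\gamma-c)w^Ty$ and
$-w^T\dot x\le c\,w^Ty$ at all times. Integrating,
\[
w^Ty(t)\le e^{-(\gamma-c)t}\,w^Ty(0)\,,\qquad
w^T\bigl(x(0)-x(t)\bigr)\le\frac{c}{\gamma-c}\,w^Ty(0)\,.
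\]
This explains the coefficients in \eqref{eq:V}: one weighted unit of infection
can consume at most $c/(\gamma-c)$ weighted units of susceptibles.
\end{rem}

\begin{rem}
Nothing is lost by defining stability within $\mc S$. Suppose that $A$ is extended
in a $\mc C^1$ way to a full neighborhood of $(x^*,\zero)$ in $\R^{2n}$, with
entries of any sign. Instability within $\mc S$ implies instability for the
extension. The proof of (ii) holds for the extension with $|M|$ and $|y|$ in place
of $M$ and $y$, because $|M_*|=M_*$, $|\dot x|\le|M||y|$, and
$\frac{\de}{\de t}|y|\le|M||y|-\gamma|y|$ almost everywhere.
\end{rem}

\section{Transient behavior of the NBF-SIR model}\label{sec:trans}

We now turn to Theorem~2 of \citet{ACCF25}. It concerns rank-$1$ interaction
matrices with \emph{local} feedback,
\begin{equation}\label{eq:rank1}
A_{ij}(x,y)=g_i(x_i)f_j(y_j)\,,\qquad g_i,f_j:[0,1]\to(0,\infty)\,.
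\end{equation}
The factors are $\mc C^1$, since they are positive and $A$ is $\mc C^1$. Put
$G_i(s)=s\,g_i(s)$ and $F_j(s)=s\,f_j(s)$, so that $G_i(x_i)F_j(y_j)$ is the force
of infection from $j$ to $i$. With $G(x)=(G_i(x_i))_i$, the model becomes
\begin{equation}\label{eq:model1}
\dot x=-G(x)\,\bar y\,,\qquad \dot y=G(x)\,\bar y-\gamma y\,,\qquad
\text{where}\quad \bar y=\sum_{j=1}^nF_j(y_j)\,.
\end{equation}
The function $t\mapsto\bar y(t)$ is the \emph{aggregate infection curve}.

\begin{thm}\label{thm:uni}
Let $A$ be $\mc C^1$ and of the form \eqref{eq:rank1}, and let $\gamma>0$. Suppose
that, on $[0,1]$, every $G_i$ is strictly increasing and every $F_j$ is strictly
increasing and concave. Let $(x(0),y(0))\in\mc S$ with $x(0)\ne\zero$ and
$y(0)\ne\zero$.
\begin{enumerate}
\item[(i)] When $\dot{\bar y}(0)\le0$, the curve $\bar y$ decreases strictly on
$[0,\infty)$.
\item[(ii)] When $\dot{\bar y}(0)>0$, the curve $\bar y$ increases strictly on
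$[0,\hat t\,]$ and decreases strictly on $[\hat t,\infty)$, for some $\hat t>0$.
\end{enumerate}
\end{thm}

\begin{proof}
By Proposition~\ref{prop:basic}, $\bar y$ is always positive, and so is $x_k$ for
some index $k$. Hence $y_k<1$ and $\dot x_k<0$ at all times. We claim that, for
every $\tau\ge0$,
\begin{equation}\label{eq:claim}
\dot{\bar y}(\tau)\le0\quad\Longrightarrow\quad
\bar y(t)<\bar y(\tau)\ \text{ for all }t>\tau\,.
\end{equation}
Freeze the weights $w_j=F_j'(y_j(\tau))\ge0$ and set
\[
u(t)=w^T\bigl(y(t)-y(\tau)\bigr)\,,\qquad r(t)=w^TG(x(t))\ge0\,.
\]
Concavity gives the tangent plane bound $\bar y(t)-\bar y(\tau)\le u(t)$. A
strictly increasing concave function on $[0,1]$ has positive slope on $[0,1)$, so
$w_k>0$ and $r$ is strictly decreasing. Finally, $\dot u=r\bar y-\gamma w^Ty$ and
$\dot u(\tau)=\dot{\bar y}(\tau)\le0$. For $t>\tau$ it follows that
\begin{equation}\label{eq:key}
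\begin{aligned}
\dot u(t)\le\dot u(t)-\dot u(\tau)
&=r(t)\bar y(t)-r(\tau)\bar y(\tau)-\gamma u(t)\\
&<r(\tau)\bigl(\bar y(t)-\bar y(\tau)\bigr)-\gamma u(t)
\le\bigl(r(\tau)-\gamma\bigr)u(t)\,.
\end{aligned}
\end{equation}
So $e^{(\gamma-r(\tau))t}u(t)$ decreases strictly from its value $0$ at $t=\tau$.
Thus $u(t)<0$, which proves \eqref{eq:claim}.

The curve $\bar y$ is positive and, by Proposition~\ref{prop:basic}(iii) and the
boundedness of the $f_j$, integrable. It cannot increase forever, so there is a
first time $\hat t\ge0$ with $\dot{\bar y}(\hat t)\le0$. In case (i), $\hat t=0$.
In case (ii), $\hat t>0$ and $\bar y$ increases strictly on $[0,\hat t\,]$. Now
let $t>\hat t$, and let $\tau$ be any minimum point of $\bar y$ on $[\hat t,t]$.
Then $\dot{\bar y}(\tau)\le0$, by the choice of $\hat t$ if $\tau=\hat t$ and by
minimality if $\tau>\hat t$. So \eqref{eq:claim} forces $\tau=t$. This means that
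$\bar y(t)<\bar y(s)$ whenever $\hat t\le s<t$.
\end{proof}

\begin{rem}\label{rem:second}
\citet{ACCF25} write ``increasing'' and use it in the strict sense. Strictness
cannot be dropped: for $n=1$, the curve $\bar y$ is initially constant if $F_1$ is
constant near $y(0)$, or if $f_1\equiv1$ and $G_1\equiv\gamma$ near $x(0)$. Their
proof shows that $\ddot{\bar y}<0$ wherever $\dot{\bar y}=0$. It uses the second
derivatives $f_j''$, which a $\mc C^1$ model need not have, and the inequality
$G_i'>0$, which a strictly increasing function need not satisfy. The proof above
uses neither.
\end{rem}

\begin{exmp}
The second-derivative test can be inconclusive even for polynomial feedback. Let
$n=1$, $\gamma=1$, $f_1\equiv1$ and $g_1(s)=8s^2-12s+6>0$. Then
$G_1(s)=1+(2s-1)^3$ is strictly increasing, $\bar y=y$, and $\dot y=(2x-1)^3y$.
From the initial state $(1/2,1/4)$ we get $\dot{\bar y}(0)=\ddot{\bar y}(0)=0$.
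The proof of Theorem~\ref{thm:uni} covers this case with no extra argument.
\end{exmp}

\begin{rem}\label{rem:nonlocal}
The same proof handles some non-local feedbacks. Let $A(x,y)=g(x)f(y)^T$ with
$\mc C^1$ maps $g,f:[0,1]^n\to(0,\infty)^n$. Suppose that $\Phi(y)=f(y)^Ty$ is
concave with positive partial derivatives, and that each $G_i(x)=x_ig_i(x)$ is
non-decreasing in every variable and strictly increasing in $x_i$. Taking
$w=\nabla\Phi(y(\tau))$ gives the conclusions of Theorem~\ref{thm:uni} for
$\bar y=\Phi(y)$, from the same initial states. One instance is
$A_{ij}=(2-x_i)/(1+y_1+y_2)$ with $n=2$, from Example~4 of \citet{ACCF25}. There
$\Phi$ is a strictly increasing function of $y_1+y_2$, so $y_1+y_2$ is itself
unimodal.
\end{rem}

\section{Conclusion}\label{sec:concl}

We have derived both theorems of \citet{ACCF25} by testing the equations against
a constant weight vector. For the stability threshold, the weights come from the
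matrix $[x^*]A(x^*,\zero)$. For unimodality in the monotone and concave rank-$1$
case, they are the gradient of the aggregate at a fixed time.

The critical case $\lambda_{\max}([x^*]A(x^*,\zero))=\gamma$ and the transient
behavior for matrices of higher rank lie outside the original theorems, and we
have not addressed them.

\appendix
\section{Proof of Proposition \ref{prop:basic}}\label{app}

The map $q(x,y)=A(x,y)y$ is nonnegative and Lipschitz on $[0,1]^{2n}$. Extend it
to $\R^{2n}$ by composing it with the nearest-point projection onto this cube,
which preserves both properties. The system
\[
\dot x_i=-x_iq_i(x,y)\,,\qquad \dot y_i=x_iq_i(x,y)-\gamma y_i
\]
is locally Lipschitz and agrees with \eqref{eq:model} on the cube. By the
Picard--Lindel\"of theorem it has a unique maximal $\mc C^1$ solution from each
initial state in $\mc S$. Along this solution,
\[
x_i(t)=x_i(0)\exp\Bigl(-\int_0^tq_i(x(s),y(s))\,\de s\Bigr)\,,
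\]
which gives $x\ge\zero$ and (i). Then $\dot y\ge-\gamma y$, which gives (ii) and
$y\ge\zero$. Adding the two equations and integrating,
\[
x(t)+y(t)+\gamma\int_0^ty(s)\,\de s=x(0)+y(0)\le\one\,.
\]
So the solution stays in the compact set $\mc S$. It therefore exists for all
$t\ge0$ and solves \eqref{eq:model}. Letting $t\to\infty$ gives (iii). \qed

\end{document}
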